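# A SHORT PROOF OF FORTUNA'S THEOREM ON THE CONJUGATE GRADIENT METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method is considered for a quadratic functional with minimal value $0$ whose Hessian has its spectrum in $[m,1]$, $m>0$. Fortuna proved that, when the method does not terminate, superlinear convergence of the values $Q_i$ is characterized by the subdiagonal $b_0,b_1,\dots$ of a Jacobi matrix, and that every Jacobi matrix with the same spectral bounds occurs. A self-contained proof is given without spectral measures, moments or polynomial approximation. Its main step compares two quadratic forms on the plane of two consecutive iterates. This gives $b_i/(1-b_i)\le\sqrt{Q_{i+1}/Q_i}\le b_i/(m+b_i)$, which improves both of Fortuna's bounds.

**1. Introduction.** Let $U$ be a real Hilbert space and let $H$ be a bounded selfadjoint operator on $U$ with $\mathrm{sp}(H)\subset[m,1]$, $0<m\le 1$, that is, with $mI\le H\le I$. The conjugate gradient method (CGM) is applied to $Q(u)=\frac12\langle u,Hu\rangle$. It generates points $u_i$, gradients $g_i=Hu_i$ and values $Q_i=Q(u_i)$, and it *terminates* if some $g_i=0$. Otherwise the convergence is called *q-superlinear* if $Q_{i+1}/Q_i\to0$ and *r-superlinear* if $Q_i^{1/i}\to0$.

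A *Jacobi matrix* $J$ is an infinite symmetric tridiagonal matrix with diagonal $a_i\ge0$ and subdiagonal $b_i>0$, $i=0,1,\dots$. We write $mI\le J\le I$ if all its finite leading sections satisfy these inequalities.

Three known results form the background.

P1. The gradients are mutually orthogonal, and $2(Q_i-Q_{i+1})=\tau_i\|g_i\|^2$, where $\tau_i$ is the step coefficient [2]. Up to sign, the normed gradients are the vectors of the Lanczos process [3], whose tridiagonal matrix has the subdiagonal $b_i=\|g_{i+1}\|/(\tau_i\|g_i\|)$; see e.g. [4, § 3].

P2. The convergence is superlinear when $H$ is a positive multiple of $I$ plus a nonnegative compact operator; see Hayes [5] and Daniel [6].

P3 (Fortuna [1]). A nonterminating run of the CGM determines a Jacobi matrix $J(H,g_0)$ with $mI\le J(H,g_0)\le I$, every such matrix is obtained from some run, and

$$b_i^2\le \frac{Q_{i+1}}{Q_i}\le \frac{b_i^2}{m^2},\qquad i=0,1,\dots. \tag{1}$$

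Hence the convergence is q-superlinear iff $b_i\to0$, and r-superlinear iff $(b_0\cdots b_{i-1})^{1/i}\to0$.

The theorem of [1] is worded as an equivalence between two problems, and P3 is its precise content. The proof there turns $Q_i$ into a polynomial approximation error for a spectral measure $df$. An identity from the theory of moments then expresses $Q_{i+1}/Q_i$ by extremal problems for $t^{-1}df$ and $t\,df$. These are compared with the extremal problems for $df$, which are solved by orthogonal polynomials.

I know of no other published proof of P3. There is an evident shortcut, which combines P1 with the standard bounds $1\le\tau_i\le1/m$ and $2mQ_i\le\|g_i\|^2\le2Q_i$. It gives $mb_i^2\le Q_{i+1}/Q_i\le b_i^2/m^3$. This is enough for the two criteria, but it loses a factor $m$ on each side of (1).

The proof below needs neither the tools of [1], nor the optimality of the CGM on Krylov subspaces, nor bounds on $\tau_i$. A sharper form of (1) follows from one substitution, $w=tu_i\pm t^{-1}u_{i+1}$, in the inequality $m\langle w,Hw\rangle\le\|Hw\|^2\le\langle w,Hw\rangle$. This step (Lemma 2) is the contribution of the note, and I have not seen the resulting bounds elsewhere.

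The other ingredients are known and are proved only for completeness. Section 2 is P1, with the formula for $Q_i-Q_{i+1}$ derived locally as in Strakoš and Tichý [7]. Meurant [8] expresses the Jacobi matrix by the norms of the gradients and of the errors, as is done in (6) below; see also [9]. The construction in § 4 is the one used in [1]. Comparing two inner products on a plane is the idea behind Wielandt's inequality [10, § 7.4], and a related use of angles for the reduction of the error is made in [11].

In § 2 the Jacobi matrix is read off from the algorithm, and in § 3 the estimate is proved. The converse construction and the theorem are in § 4. The last section contains two examples.

**2. The CGM as a three-term recurrence.** The algorithm is the following. It stops at the first zero gradient.

0. Choose $u_0$ and put $s_0=-g_0$, $i=0$.
1. Put $u_{i+1}=u_i+\tau_is_i$, where $\tau_i$ minimizes $Q(u_i+\tau s_i)$ over $\tau\ge0$.
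2. Put $s_{i+1}=-g_{i+1}+\alpha_is_i$, where $\alpha_i=\|g_{i+1}\|^2/\|g_i\|^2$. Increase $i$ by one and return to 1.

Throughout, terms containing the index $-1$ are omitted. As long as $g_i\neq0$,

$$\langle g_i,s_i\rangle=-\|g_i\|^2,\qquad \tau_i>0,\qquad \langle g_{i+1},s_i\rangle=0. \tag{2}$$

Indeed, the first relation holds for $i=0$. It makes $s_i$ a descent direction, so step 1 gives the other two. The third relation and step 2 give the first one for $i+1$.

Write $\langle u_i,Hu_{i+1}\rangle$ once as $\langle u_{i+1}-\tau_is_i,\,g_{i+1}\rangle$ and once as $\langle g_i,\,u_i+\tau_is_i\rangle$. By (2),

$$\langle u_i,Hu_{i+1}\rangle=2Q_{i+1}=2Q_i-\tau_i\|g_i\|^2. \tag{3}$$

Since $g_i=\alpha_{i-1}s_{i-1}-s_i$ and $Hs_i=(g_{i+1}-g_i)/\tau_i$, we also have

$$Hg_i=\frac{\alpha_{i-1}}{\tau_{i-1}}(g_i-g_{i-1})-\frac1{\tau_i}(g_{i+1}-g_i). \tag{4}$$

LEMMA 1. *Suppose that the CGM does not terminate. There is exactly one Jacobi matrix $J=J(H,g_0)$ for which an orthonormal sequence starting at $e_0=g_0/\|g_0\|$ satisfies*

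$$He_i=b_{i-1}e_{i-1}+a_ie_i+b_ie_{i+1},\qquad i=0,1,\dots. \tag{5}$$

*The sequence is $e_i=(-1)^ig_i/\|g_i\|$. Moreover $mI\le J\le I$ and*

$$\|g_i\|\,\|g_{i+1}\|=2b_i(Q_i-Q_{i+1}). \tag{6}$$

*Proof.* For $e_i=(-1)^ig_i/\|g_i\|$, formula (4) becomes (5) with the positive numbers

$$a_i=\frac1{\tau_i}+\frac{\alpha_{i-1}}{\tau_{i-1}},\qquad b_i=\frac{\|g_{i+1}\|}{\tau_i\|g_i\|},$$

and (6) follows from (3).

Assume that $e_0,\dots,e_i$ are orthonormal. For $j<i$, the symmetry of $H$ and (5) give

$$b_i\langle e_{i+1},e_j\rangle=\langle e_i,He_j\rangle-b_{i-1}\langle e_{i-1},e_j\rangle=(b_j-b_{i-1})\,\delta_{j,i-1}=0 .$$

Thus $g_{i+1}$ is orthogonal to $g_0,\dots,g_{i-1}$, and so to their linear combination $s_{i-1}$. By (2) it is orthogonal to $s_i$, and hence to $g_i=\alpha_{i-1}s_{i-1}-s_i$. By induction the whole sequence is orthonormal.

The leading sections of $J$ are therefore the matrices of the form $\langle v,Hv\rangle$ in the orthonormal systems $e_0,\dots,e_k$, which gives $mI\le J\le I$. Finally, for any orthonormal sequence satisfying (5) with $b_i>0$, we have $a_i=\langle e_i,He_i\rangle$, and $b_i$, $e_{i+1}$ are the length and direction of $He_i-a_ie_i-b_{i-1}e_{i-1}$. Uniqueness follows by induction. ∎

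*Remark.* This is the matrix defined in [1]. Put $x_0=1/\|g_0\|$ and define polynomials by $tx_i=b_{i-1}x_{i-1}+a_ix_i+b_ix_{i+1}$. Then $x_i$ has degree $i$ and a positive leading coefficient, and $x_i(H)g_0=e_i$ by (5). So the $x_i$ are the orthonormal polynomials for the inner product $\langle p(H)g_0,r(H)g_0\rangle$, whose recurrence defines $J(H,g_0)$ in [1].

**3. Rate of convergence in one step.**

LEMMA 2. *Suppose that the CGM does not terminate, and let $\sigma_i=\sqrt{Q_{i+1}/Q_i}$. Then $b_i<1$ and*

$$\frac{b_i}{1-b_i}\le\sigma_i\le\frac{b_i}{m+b_i},\qquad i=0,1,\dots. \tag{7}$$

*Proof.* Applying $mI\le H\le I$ to the vector $H^{1/2}w$ gives

$$m\langle w,Hw\rangle\le\|Hw\|^2\le\langle w,Hw\rangle,\qquad w\in U. \tag{8}$$

Fix a sign and take $w=tu_i\pm t^{-1}u_{i+1}$, $t>0$. By (3) and the orthogonality of $g_i$ and $g_{i+1}$,

$$\langle w,Hw\rangle=2t^2Q_i+2t^{-2}Q_{i+1}\pm4Q_{i+1},\qquad \|Hw\|^2=t^2\|g_i\|^2+t^{-2}\|g_{i+1}\|^2 .$$

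For $A,B>0$ the minimum of $At^2+Bt^{-2}$ is $2\sqrt{AB}$. So the first expression has the minimum $4Q_i\sigma_i(1\pm\sigma_i)$. The second has the minimum $2\|g_i\|\|g_{i+1}\|$, which equals $4Q_ib_i(1-\sigma_i^2)$ by (6). Inequalities between functions pass to their minima, so (8) yields

$$m\sigma_i(1+\sigma_i)\le b_i(1-\sigma_i^2)\le\sigma_i(1-\sigma_i),$$

where the plus sign was used on the left and the minus sign on the right. Here $\sigma_i>0$ because $u_{i+1}\ne0$, and $\sigma_i<1$ by (3). Cancelling $1+\sigma_i$ and $1-\sigma_i$ respectively leaves $m\sigma_i\le b_i(1-\sigma_i)$ and $b_i(1+\sigma_i)\le\sigma_i$. These give $b_i<1$ and (7). ∎

COROLLARY. *For a nonterminating run, (1) holds. The convergence is q-superlinear iff $b_i\to0$, and r-superlinear iff $(b_0\cdots b_{i-1})^{1/i}\to0$.*

*Proof.* By (7), $b_i\le\sigma_i\le b_i/m$. This is (1), and it gives the first criterion. Multiplying these inequalities, we get

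$$b_0\cdots b_{i-1}\le\sqrt{Q_i/Q_0}\le m^{-i}\,b_0\cdots b_{i-1},$$

and taking $i$th roots gives the second. ∎

*Remark.* The outer members of (7) force $b_i\le(1-m)/2$. The upper bound then gives the classical estimate $\sigma_i\le(1-m)/(1+m)$. In particular $Q_i\to0$.

**4. The range of the matrices $J(H,g_0)$.**

LEMMA 3. *Let $U$ be infinite dimensional and let $J$ be a Jacobi matrix with $mI\le J\le I$. There are a selfadjoint $H$ with $mI\le H\le I$ and a point $u_0$ such that the CGM does not terminate and $J(H,g_0)=J$.*

*Proof.* Take an orthonormal sequence $e_0,e_1,\dots$ and define $H$ on its linear span $V$ by (5). Then $H$ maps $V$ into $V$, is symmetric, and satisfies $m\|v\|^2\le\langle v,Hv\rangle\le\|v\|^2$. The Schwarz inequality for this positive form gives $\langle z,Hv\rangle\le\|z\|\|v\|$ on $V$, and $z=Hv$ gives $\|Hv\|\le\|v\|$. Extend $H$ by continuity to the closure of $V$, and by the identity on $V^\perp$. Then $H$ is selfadjoint and $mI\le H\le I$. Put $u_0=H^{-1}e_0$, so that $g_0=e_0$.

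If the CGM stopped with $g_{n+1}=0$, then by (4) the finite dimensional space $\operatorname{lin}\{g_0,\dots,g_n\}$ would be invariant under $H$. It contains $e_0$, so by (5) and $b_i>0$ it would contain every $e_i$, which is impossible. Thus the CGM does not terminate, and $J(H,g_0)=J$ by the uniqueness in Lemma 1. ∎

Lemmas 1–3 and the Corollary together prove P3 in the following sharpened form.

THEOREM. *Let $U$ be an infinite dimensional real Hilbert space and let $0<m\le1$. Consider all nonterminating runs of the CGM for $Q(u)=\frac12\langle u,Hu\rangle$ with $H$ bounded, selfadjoint and $\mathrm{sp}(H)\subset[m,1]$. Their matrices $J(H,g_0)$ are exactly the Jacobi matrices with $mI\le J\le I$. For every such run and every $i\ge0$,*

$$b_i^2\le\Big(\frac{b_i}{1-b_i}\Big)^2\le\frac{Q_{i+1}}{Q_i}\le\Big(\frac{b_i}{m+b_i}\Big)^2\le\frac{b_i^2}{m^2}.$$

*The run converges q-superlinearly iff $b_i\to0$, and r-superlinearly iff $(b_0\cdots b_{i-1})^{1/i}\to0$.*

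**5. Linear convergence occurs, and the bounds are sharp.** Let $0<m<1$ and $U=\ell^2$, and use the standard basis in Lemma 3. The inequality $2|c_ic_{i+1}|\le c_i^2+c_{i+1}^2$, applied to the quadratic form of $J$, shows that $mI\le J\le I$ whenever

$$m\le a_i-b_{i-1}-b_i\quad\text{and}\quad a_i+b_{i-1}+b_i\le1,\qquad i=0,1,\dots. \tag{9}$$

The first example is Fortuna's [1, § 5], where the lower bound obtained is $((1-m)/4)^2$.

EXAMPLE 1. *For $a_i=(1+m)/2$ and $b_i=(1-m)/4$, the run given by Lemma 3 satisfies $Q_{i+1}/Q_i\ge((1-m)/(3+m))^2$ for all $i$. Its convergence is therefore only linear.*

*Proof.* Condition (9) holds, and $b_i/(1-b_i)=(1-m)/(3+m)$. ∎

The second example shows that, already for $i=0$, neither side of (7) can be replaced by a better function of $b_i$ and $m$.

EXAMPLE 2. *Let $0<b<(1-m)/2$. Over the nonterminating runs with $mI\le H\le I$ and $b_0=b$, the infimum of $\sigma_0$ is $b/(1-b)$ and the supremum is $b/(m+b)$.*

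*Proof.* Choose $a$ with $m+b<a<1-b$. Put $a_i=a$ for all $i$, $b_0=b$, and $b_i=\varepsilon$ for $i\ge1$. For small $\varepsilon>0$ condition (9) holds, and Lemma 3 gives a run with $g_0=e_0$ and $\tau_0=1/a$. By (3),

$$\sigma_0^2=1-\frac1{a\langle e_0,H^{-1}e_0\rangle}.$$

As $\varepsilon\to0$, $H$ converges in norm to the invertible operator $\begin{pmatrix}a&b\\ b&a\end{pmatrix}\oplus aI$. Hence $\langle e_0,H^{-1}e_0\rangle\to a/(a^2-b^2)$ and $\sigma_0\to b/a$. Since $a$ may be taken arbitrarily close to $1-b$ or to $m+b$, the claim follows from (7). ∎
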